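\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\Real}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\centerline{\textsc{\large On convergence of entropy of sample extremes}}
\centerline{\textsc{\large and strong limit theorems for all convex statistics}}
\vspace{0.4in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The maximum and the sum of an iid sample are convex functions of the sample. We show that the two sample extremes decide whether weak limit theorems for all convex functions hold in a strong sense. We assume a doubling condition: the density is locally bounded away from zero and infinity between its extremities, and the hazard rate in each tail changes by a bounded factor when the tail probability is halved. Heavy tails and nowhere continuous densities are allowed. Under this condition, the entropies of normalized maxima and minima converge to the limit entropy, along every subsequence with a nondegenerate limit law, if and only if every sequence of convex functions of the sample which converges weakly to a continuous law converges in total variation. Both properties are equivalent to an explicit continuity condition on the hazard rate. When they hold, convergence of entropy for such a sequence is equivalent, under a uniform integrability hypothesis, to one condition on its lower quantiles. The same is true of relative entropy when the limit density is bounded. Nothing is assumed about the number of variables, their influences, or the norming.

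\vspace{0.15in}
\noindent{\bf Keywords:} Entropy convergence, Total variation, Convex statistics, Max stable laws, von Mises conditions, Reverse hypercontractivity.

\vspace{0.15in}
\noindent{\bf MSC 2020 classification:} 60G70, 60F05, 60E15, 94A17.

\section{Introduction, Definitions and Preliminary Lemmata}

Let $X_1,X_2,\ldots$ be independent, identically distributed (iid) random variables (rvs) with distribution function (df) $F$ and probability density function (pdf) $f$, and put $M_n=X_1\vee\dots\vee X_n$. If $(M_n-b_n)/a_n$ has a nondegenerate limit df $G$, one writes $F\in\D(G)$. The law $G$ is then max stable, of Fr\'echet, Weibull or Gumbel type. Ravi and Saeb (2014) asked when the entropy and relative entropy of the normalized maximum also converge, and treated nonincreasing pdfs. Saeb (2018) studied R\'enyi divergences, and Johnson (2024) proved convergence in relative entropy to the Gumbel law under conditions of von Mises type. Local limit theorems for maxima go back to de Haan and Resnick (1982).

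The models for these results are theorems on sums, due to Prokhorov (1952) for total variation and to Barron (1986) for entropy. Bobkov, Chistyakov and G\"otze (2013) treat stable limits, and Bobkov, Chistyakov and K\"osters (2015) treat maxima of partial sums. Each proof uses the special form of its statistic. However, all these statistics are convex functions of the sample. So are maxima of moving averages, scan statistics, largest eigenvalues and last passage times, whose densities have no usable formula. We ask for which $F$ convexity alone strengthens every weak limit theorem.

For log-concave $f$ this is classical. By Pr\'ekopa's theorem the df of a convex statistic is then log-concave, and derivatives of convergent concave functions converge. See Tsirelson (1975) and Davydov, Lifshits and Smorodina (1998) for convex functionals. Related results are due to Meckes and Meckes (2014) for log-concave laws and to Nourdin and Poly (2013) for Gaussian polynomials. The log-concavity argument misses the whole Fr\'echet domain. It is also unstable, since a bounded change in $\log f$ can change the joint density exponentially in the number of variables. Indeed, Remark \ref{R1} shows that the conclusion can fail for a smooth positive pdf.

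Our main theorem says that, for doubling dfs, any such failure is already visible in the entropy of the sample maximum or minimum. So the property studied by Ravi and Saeb, required at both extremities, is equivalent to a strong limit theorem for all convex statistics.

\subsection{Some definitions and preliminary results}
Write $l(F)$ and $r(F)$ for the extremities of $F$, and $I=(l(F),r(F))$. The Gumbel df and pdf are $\Lambda$ and $\lambda$, Euler's constant is $\gamma$, and $|S|$ is the Lebesgue measure of $S$. Positive constants $c,C$ may change from line to line. They never depend on the convex function or on its number of variables.

\begin{defn}
For pdfs $g$ and $\tilde g$, the entropy is $H(g)=-\int g\log g$ and the relative entropy is $D(\tilde g\|g)=\int\tilde g\log(\tilde g/g)$. We use the same notation for rvs and laws. A \emph{convex statistic} is a rv $T=T(X_1,\ldots,X_N)$, where $N$ is arbitrary and $T:I^N\to\Real$ is convex.
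\end{defn}

A convex statistic remains one after linear normalization. For a Borel function $g$ on $\Real$ put $\|g\|_*=\sup_x\int_x^{x+1}|g|$. Let $\M$ be the class of $g$ satisfying both
\begin{gather}
\sup_{|w-w'|\le1}|g(w)-g(w')|<\infty,\label{osc}\\
\lim_{h\to0}\|g(\cdot+h)-g\|_*=0.\label{muc}
\end{gather}

\begin{defn}
Suppose that a version of $f$ is positive on $I$, and put
\[
Q(w)=F^{\leftarrow}\Big(\frac1{1+e^{-w}}\Big),\qquad
\ell(w)=\log\frac{F(1-F)}{f}\big(Q(w)\big),\qquad w\in\Real .
\]
We call $F$ \emph{doubling} if $\ell$ satisfies \eqref{osc}, and \emph{regular} if $\ell\in\M$.
\end{defn}

In either tail $e^{-\ell}$ is asymptotic to the hazard rate, and a step of $\log 2$ in $w$ asymptotically halves the tail probability. If $F$ is doubling, then $Q$ is locally Lipschitz with $Q'=e^\ell$ almost everywhere. The rvs $Q^{-1}(X_i)$ have the logistic pdf $p(w)=e^{-w}(1+e^{-w})^{-2}$. Hence $M_n=Q(Y_n+\log n)$, where $Y_n$ has pdf
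\begin{equation}\label{pn}
p_n(y)=e^{-y}\Big(1+\frac{e^{-y}}n\Big)^{-n-1}\le2e^{-|y|},
\end{equation}
and $p_n\to\lambda$ locally uniformly. Replacing $X_i$ by $-X_i$ replaces $\ell(w)$ by $\ell(-w)$.

\begin{lem}\label{examples}
The df $F$ is regular in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is log-concave;
\item[(b)] $f$ is bounded away from $0$ and $\infty$ on compact subsets of $I$, and the dfs of $X_1$ and $-X_1$ each satisfy a von Mises condition;
\item[(c)] $f$ is bounded and nonincreasing on $I$, and $F\in\D(G)$ for some $G$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $f\circ F^{\leftarrow}$ is positive and concave on $(0,1)$. Its logarithmic derivative at $u$ lies between $-1/(1-u)$ and $1/u$, so $\ell$ is Lipschitz.

(b) Let $g_n$ be the pdf of $(M_n-b_n)/a_n$, and put $x_n(y)=(Q(y+\log n)-b_n)/a_n$. Then $x_n\to G^{\leftarrow}\circ\Lambda$ locally uniformly. By Theorem \ref{AvM},
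\[
\ell(y+\log n)-\log a_n=\log p_n(y)-\log g_n(x_n(y))
\]
converges locally uniformly to a continuous function. Thus $\ell$ has bounded oscillation on unit intervals near $+\infty$, and $\ell(w+h)-\ell(w)\to0$ as $w\to\infty$ and $h\to0$. The same holds near $-\infty$. On bounded intervals $\ell$ is bounded and translation is continuous in $L^1$.

(c) The von Mises condition holds at $r(F)$ by Theorem \ref{AvM}. It holds at $l(F)$ because $0<f(l(F)+)<\infty$. Now apply (b).
\end{proof}

\begin{lem}\label{normal}
Let $F$ be doubling. There is a smooth increasing bijection $q:\Real\to I$ such that $m=\log q'$ has bounded first and second derivatives and $q^{-1}(X_1)$ has pdf $e^bp$ with $b$ bounded. If $F$ is regular, then $b\in\M$.
\end{lem}

\begin{proof}
Let $q$ be the convolution of $Q$ with a smooth pdf supported in $[-1,1]$. By \eqref{osc}, $ce^\ell\le q'\le Ce^\ell$ and $|q''|+|q'''|\le Cq'$. The map $\tau=Q^{-1}\circ q$ satisfies $|\tau(w)-w|\le1$ and $c\le\tau'\le C$. The pdf of $q^{-1}(X_1)$ is $(p\circ\tau)\tau'$, so
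\[
b=(\log p\circ\tau-\log p)+(m-\ell\circ\tau),
\]
which is bounded. By mollification, a function satisfying \eqref{osc} lies in $\M$ if and only if it can be approximated in $\|\cdot\|_*$ by Lipschitz functions. So $\M$ is a vector space which contains the Lipschitz functions and is stable under bi-Lipschitz changes of variable. This proves the last claim.
\end{proof}

From now on $F$ is doubling and $q$ is fixed. For any bounded Borel $b$, let $\mu_b$ be the law of $q(W)$, where $W$ has pdf proportional to $e^bp$. The law of $X_1$ is one of these, and any two of them have a bounded density ratio. We call $b$ \emph{smooth} if it is $C^2$ and $b,b',b''$ are bounded.

Section 2 states the results, Section 3 proves them, and the Appendix lists the known theorems that are used.

\section{Main Results}

The first theorem is the equivalence announced above. The second is an inequality valid for every doubling df, and the third deals with entropy.

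\begin{thm}\label{T1}
For a doubling df $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] Whenever a subsequence of $\max_{i\le n}X_i$ or of $\max_{i\le n}(-X_i)$, linearly normalized, converges in distribution to a nondegenerate law, the entropies converge to the entropy of that law.
\item[(b)] $F$ is regular.
\item[(c)] Every sequence of convex statistics which converges in distribution to a continuous df converges to it in total variation.
\end{enumerate}
\end{thm}

\begin{rem}\label{R1}
\begin{enumerate}
\item Suppose that the dfs of $X_1$ and $-X_1$ lie in max domains of attraction. Then (a) says exactly that the entropies of the two normalized extremes converge to those of their max stable limits. By Lemma \ref{examples}(c), all three statements hold in the setting of Ravi and Saeb (2014) when $f$ is bounded.
\item Take $Q(w)=\int_0^w(1+\frac12\sin v^2)\,dv$. Then $f$ is smooth and positive, $F$ is doubling, and both extremes have Gumbel limits. But $H(M_n)=H(Y_n)+E\ell(Y_n+\log n)$ tends to $1+\gamma+\log\frac{2+\sqrt3}4$, which is less than $H(\lambda)=1+\gamma$. So all three statements fail.
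\item For regular $F$, part (c) applies to sums and to maxima of partial sums. It also applies to the Fr\'echet limits for maxima of moving averages (Davis and Resnick, 1985) and for largest eigenvalues of heavy tailed matrices (Auffinger, Ben Arous and P\'ech\'e, 2009). Moving averages of infinite order are covered, because a weak limit of convex statistics with a continuous df is, by (c), also their limit in total variation.
\item Doubling excludes pdfs which vanish or are unbounded inside $I$. We do not know whether it can be weakened to a condition on the tails alone.
\end{enumerate}
\end{rem}

\begin{thm}\label{T2}
Let $F$ be doubling. There are $a,C>0$, depending only on $F$, such that for every convex statistic $T$, all $s<t$ and every Borel set $S\subset[t,\infty)$,
\begin{equation}\label{holder}
P(T\le s)\,P(T\in S)\le C\Big(\frac{|S|}{t-s}\Big)^a .
\end{equation}
Consequently every weak limit $G$ of dfs of convex statistics is absolutely continuous, apart from a possible atom at $l(G)$.
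\end{thm}

Inequality \eqref{holder} is invariant under linear normalization. It therefore holds on the true scale of the fluctuations of $T$ even when that scale is unknown, as it is for last passage times with general weights.

\begin{thm}\label{T3}
Let $F$ be regular. Let $Z_n$ be convex statistics with dfs $G_n$ and pdfs $g_n$, converging in distribution to a continuous df $G$, and let $g$ be the pdf of $G$. Put $\Delta_{n,j}=G_n^{\leftarrow}(2^{-j})-G_n^{\leftarrow}(2^{-j-1})$, and consider the condition
\begin{equation}\label{L}
\lim_{k\to\infty}\limsup_{n\to\infty}\sum_{j\ge k}2^{-j}\log^+\frac1{\Delta_{n,j}}=0 .
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $\log(1+|Z_n|)$ is uniformly integrable. Then \eqref{L} holds if and only if $H(g)$ is finite and $H(g_n)\to H(g)$.
\item[(b)] Suppose that $g$ is bounded and $\log^+(1/g(Z_n))$ is uniformly integrable. Then \eqref{L} holds if and only if $D(g_n\|g)\to0$.
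\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}
\item Condition \eqref{L} involves only the lower tails of the dfs. It is not automatic. For standard normal $X_i$ it fails for $Z_n=X_1\vee(F^{\leftarrow}(1/n)+e^{-n^2}X_2)$.
\item Put $\delta_n=\sup|G_n-G|$. If $g$ is bounded and $\delta_n\log^+\sup g_n\to0$, then \eqref{L} holds. Indeed, $\Delta_{n,j}\ge2^{-j-2}/\sup g$ when $2^{-j}\ge8\delta_n$, and $\Delta_{n,j}\ge2^{-j-1}/\sup g_n$ for all $j$. So a polynomial bound on $\sup g_n$ and a rate $\delta_n=o(1/\log n)$ suffice.
\end{enumerate}
\end{rem}

The proofs rest on three lemmata. Let $\mathcal F_\delta$ be the set of Borel functions $\varphi:\Real\to[-1,1]$ which vanish on $(-\infty,1)$ and satisfy $|\int_1^x\varphi|\le\delta$ for all $x$. For a law $\mu$ on $I$ define
\[
\omega_\mu(\delta)=\sup\ |E\varphi(T)|\,P(T\le0),
\]
where the supremum is over $\varphi\in\mathcal F_\delta$ and all convex statistics $T$ of iid samples from $\mu$. This quantity measures how much the law of a convex statistic can oscillate on scale $\delta$.

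\begin{lem}\label{smooth}
If $b$ is smooth, then $\omega_{\mu_b}(\delta)\le C\delta^{a}$ for some $a>0$.
\end{lem}

\begin{lem}\label{sparse}
Let $b$ be bounded and $\varepsilon>0$. There is $\vartheta>0$ with the following property. Let $X=(X_1,\ldots,X_N)$ be iid with law $\mu_b$, let $K\subset I^N$ be a convex Borel set, and put
\[
\zeta_i=P(X\in K\mid X_1,\ldots,X_i)-P(X\in K\mid X_1,\ldots,X_{i-1}).
\]
If $\eta:I\to[-1,1]$ satisfies $\|\eta\circ q\|_*\le\vartheta$, then $\sum_iE[\eta(X_i)^2\zeta_i^2]\le\varepsilon$.
\end{lem}

\begin{lem}\label{rough}
If $b$ is bounded and $b\in\M$, then $\omega_{\mu_b}(\delta)\to0$ as $\delta\to0$.
\end{lem}

For Lemma \ref{smooth} we observe the sample with noise, so that the conditional laws become log-concave. With Gaussian noise this idea is familiar from Eldan (2013) and Bauerschmidt and Bodineau (2019). Splitting off a smooth component of a law is also standard; see Bally, Caramellino and Poly (2018). For a rough pdf, however, no smooth component need carry nearly all the mass. Lemma \ref{rough} overcomes this by continuing the splitting analytically to a signed decomposition, whose error is controlled by Lemma \ref{sparse}.

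\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{smooth}}]
Fix a convex $T$ and $\varphi\in\mathcal F_\delta$, and put $K=\{T\le0\}$.

\emph{Step 1: log-concave laws.} Let $\nu$ have a log-concave pdf on $I^N$, with $\nu(K)=e^{-L}>0$. By Theorem \ref{APr}, $G(t)=\nu(T\le t)$ is log-concave. On $(0,\infty)$ it therefore has density $G\chi$, where $\chi$ is the right derivative of $\log G$. The function $\chi$ decreases to $0$, and $\chi(1)\le L$. So $G\chi$ has variation at most $2L$ on $[1,\infty)$. Integration by parts gives
\begin{equation}\label{lc}
\Big|\int\varphi(T)\,d\nu\Big|\le2\delta\log\frac1{\nu(K)} .
\end{equation}

\emph{Step 2: a noisy observation.} Write the sample as $X_i=q(W_i)$. The pdf of $W_i$ is $\rho=e^{-V}$, with $V'$ and $V''$ bounded. Put $\beta=1+\sup|m'|$ and $U_i=W_i+\xi_i$. Here the $\xi_i$ are iid, independent of the sample, with pdf $k(z)$ proportional to $\exp(-A\cosh\beta z)$. Let $\nu_u$ be the law of $X_i$ given $U_i=u$. Its pdf at $x=q(w)$ is proportional to $e^{-V_u(w)}$, where
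\[
V_u(w)=V(w)+m(w)+A\cosh\beta(w-u).
\]
The second derivative of $V_u\circ q^{-1}$ has the sign of $V_u''-m'V_u'$, which is at least $A\beta-C$. Fix $A$ so that this is positive. Then every $\nu_u$ has a log-concave pdf.

\emph{Step 3: comparison of the conditional laws.} Let $\pi=\rho*k$ be the pdf of $U_i$, and let $E_u$ denote expectation given $U_i=u$. Then
\[
D(\nu_u\|\nu_{u+h})=A\,E_u\big[\cosh\beta(W_i-u-h)-\cosh\beta(W_i-u)\big]+\log\frac{\pi(u+h)}{\pi(u)} .
\]
This nonnegative function of $h$ vanishes at $0$, and hence so does its derivative. Given $U_i=u$, the pdf of $W_i-u$ is at most $Ce^{C|z|}k(z)$. Also $(\log\pi)''\le\pi''/\pi\le C$, because $|\rho''|\le C\rho$. So the second derivative in $h$ is at most $Ce^{\beta|h|}$, and $D(\nu_u\|\nu_{u+h})\le Ch^2e^{\beta|h|}$.

For $u\in\Real^N$ write $\nu_u=\bigotimes_i\nu_{u_i}$. Summing over the coordinates gives, in the Euclidean norm,
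\begin{equation}\label{kl}
D(\nu_u\|\nu_v)\le C|u-v|^2e^{\beta|u-v|}\le Ce^{(\beta+1)|u-v|}.
\end{equation}

\emph{Step 4: concentration.} We may assume that $\kappa=P(T\le0)>0$. The set $B=\{u:\nu_u(K)\ge\kappa/2\}$ satisfies $P(U\in B)\ge\kappa/2$. The data processing inequality gives $\nu_u(K)\log(1/\nu_v(K))\le D(\nu_u\|\nu_v)+\log2$. By \eqref{kl},
\[
\log\frac1{\nu_v(K)}\le\frac C\kappa\,e^{(\beta+1)\operatorname{dist}(v,B)} .
\]
Theorem \ref{APo}, applied to the $W_i$ and $\xi_i$, gives $\kappa P(\operatorname{dist}(U,B)>R)\le Ce^{-cR}$. Condition on $U$, and use \eqref{lc} when $\operatorname{dist}(U,B)\le R$. This yields
\[
\kappa|E\varphi(T)|\le C\delta e^{(\beta+1)R}+Ce^{-cR}.
\]
For $\delta<1$ choose $e^{-R}=\delta^{1/(\beta+2)}$. For $\delta\ge1$ the claim is trivial.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
We begin with a construction that will be used again. Let $\mu$ and $\nu$ be two of the laws $\mu_b$, and let $r=d\nu/d\mu$. On $L^2(\mu)$ define
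\[
\mathcal Lg=r\,(g-\nu(g)),\qquad R_z=\mathrm{Id}-z\mathcal L,\qquad z\in\mathbb C .
\]
For $0\le z\le1/\sup r$, $R_z$ is the Markov operator of the following pair with marginals $\mu$. With probability $z$, the two components are independent with law $\nu$. Otherwise they coincide and have law $(\mu-z\nu)/(1-z)$.

Take $N$ independent pairs. Condition on which pairs are of the second kind, and on their values. The two resulting values of $T$ are then independent copies of one convex statistic of a sample from $\nu$. Hence, with $K=\{T\le0\}$ and $\varphi\in\mathcal F_\delta$,
\begin{equation}\label{split}
\big|\langle\varphi(T),R_z^{\otimes N}1_K\rangle_{\mu^N}\big|\le\omega_\nu(\delta),\qquad0\le z\le1/\sup r .
\end{equation}

Now let $\mu$ be the law of $X_1$, let $\nu=\mu_0$, and take $z=1/\sup r$. The kernel of $R_z$ dominates $2\theta\mu$, where $\theta=z(\inf r)^2/2$. Put $\mathcal Sg=\theta\mu(g)+(1-\theta)g$. Then $R_z=\mathcal SR'\mathcal S$, where
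\[
R'g=(1-\theta)^{-2}\big(R_zg-(2\theta-\theta^2)\mu(g)\big)
\]
is a Markov operator preserving $\mu$. For any Borel $B\subset I^N$, Jensen's inequality and Theorem \ref{AMOS} give
\begin{align*}
\langle1_B,R_z^{\otimes N}1_K\rangle
&\ge\exp\Big(\int\log\mathcal S^{\otimes N}1_B\,d\mu^N+\int\log\mathcal S^{\otimes N}1_K\,d\mu^N\Big)\\
&\ge\big(\mu^N(B)\,\mu^N(K)\big)^{1/\theta}.
\end{align*}
Normalize so that $s=0$ and $t=1$, and take $B=\{T\in S\}$. Since $1_S\in\mathcal F_{|S|}$, inequality \eqref{holder} follows from \eqref{split} and Lemma \ref{smooth}.

Finally, let $Z$ be a weak limit of convex statistics, with df $G$, and let $l(G)<s<t$. By the portmanteau theorem, $P(Z<s)P(Z\in S)\le C(|S|/(t-s))^a$ for every open $S\subset(t,\infty)$. As $P(Z<s)>0$, the law of $Z$ is absolutely continuous on $(t,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{sparse}}]
Write $\mu=\mu_b$. For $j\in\mathbb Z$ put $A_j=q([j,j+1))$ and $J_j=q([j-1,j+2])$, and let $\sigma_j$ be the uniform law on $J_j$. On $J_j$, the measures $\mu$ and $e^{-|j|}\sigma_j$ are comparable, uniformly in $j$. So $\mu\ge\sum_jw_j\sigma_j$, where $w_j=ce^{-|j|}$ with $c$ small. For $h:I\to[0,1]$ put
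\[
\mathcal E(h)=\sum_jw_j\Ent_{\sigma_j}(h),\qquad\Ent_\sigma(h)=\sigma(h\log h)-\sigma(h)\log\sigma(h).
\]
We first show that, if $\vartheta$ is small, then
\begin{equation}\label{oned}
\int\eta^2(h-\mu(h))^2\,d\mu\le\varepsilon\,\mathcal E(h)\quad\text{for all log-concave }h:I\to[0,1].
\end{equation}
Put $\bar h_j=\sigma_j(h)$ and $v_j=\Var_{\sigma_j}(h)$. Since $0\le h\le1$, we have $v_j\le2\Ent_{\sigma_j}(h)$. Also $\int_{A_j}\eta^2\,d\sigma_j\le C\vartheta$.

\emph{Step 1: one interval.} Fix $B\ge e^2$ and suppose that $\bar h_j>0$. Rescale $J_j$ to $[0,1]$. Then $A_j\subset[4c_0,1-4c_0]$, with $c_0>0$ independent of $j$. The function $k=\min(h/\bar h_j,B)$ is log-concave, and $\int_0^1(k-1)^2\le s^2$, where $s^2=v_j/\bar h_j^2$. We claim that
\begin{equation}\label{supb}
|k(x)-1|\le CBs,\qquad x\in A_j .
\end{equation}
This is trivial unless $s\le\sqrt{c_0}/2$. In that case every interval of length $c_0$ contains a point where $|k-1|\le s/\sqrt{c_0}$, and so $|\log k|\le Cs$. Choose such points
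\[
y_0\in[x-c_0,x],\qquad y_1\in[x+c_0,x+2c_0],\qquad y_2\in[x+3c_0,x+4c_0].
\]
By concavity,
\[
\min\{\log k(y_0),\log k(y_1)\}\le\log k(x)\le\log k(y_1)+2|\log k(y_1)-\log k(y_2)| .
\]
Since $|k-1|\le B|\log k|$, this proves \eqref{supb}.

Thus $(h-\bar h_j)^2\le CB^2v_j$ on $A_j\cap\{h\le B\bar h_j\}$. Where $h>B\bar h_j$ we have instead
\[
(h-\bar h_j)^2\le h\le\frac2{\log B}\Big(h\log\frac h{\bar h_j}-h+\bar h_j\Big).
\]
The last bracket is nonnegative everywhere and has $\sigma_j$-integral $\Ent_{\sigma_j}(h)$. Therefore
\begin{equation}\label{local}
\int_{A_j}\eta^2(h-\bar h_j)^2\,d\sigma_j\le\Big(CB^2\vartheta+\frac2{\log B}\Big)\Ent_{\sigma_j}(h).
\end{equation}
This also holds when $\bar h_j=0$.

\emph{Step 2: joining the intervals.} The intervals $J_j$ and $J_{j+1}$ share at least a fixed proportion of their lengths, so $(\bar h_{j+1}-\bar h_j)^2\le C(v_j+v_{j+1})$. By the Cauchy--Schwarz inequality,
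\[
(\bar h_j-\bar h_0)^2\le C\sum_ie^{|j-i|/2}v_i,
\]
where $i$ runs between $0$ and $j$. Summing gives $\sum_jw_j(\bar h_j-\bar h_0)^2\le C\sum_jw_jv_j$. Moreover,
\[
(\mu(h)-\bar h_0)^2\le\int(h-\bar h_0)^2\,d\mu\le C\sum_jw_j\big(v_j+(\bar h_j-\bar h_0)^2\big).
\]
Hence $\sum_jw_j(\bar h_j-\mu(h))^2\le C\mathcal E(h)$. Together with \eqref{local}, this bounds the left side of \eqref{oned} by $C(B^2\vartheta+1/\log B)\,\mathcal E(h)$. Choosing first $B$ and then $\vartheta$ proves \eqref{oned}.

\emph{Step 3: summation over the coordinates.} Construct iid pairs $(X_i,U_i)$ as follows. With probability $w_j$, the variable $U_i$ is a label $j$ and $X_i$ has law $\sigma_j$. Otherwise $X_i$ is drawn from the remaining part of $\mu$, and $U_i$ records its value. Given $U_i$, the law of $X_i$ is uniform on an interval or is a point mass. By Theorem \ref{APr}, the function
\[
h_i(x)=P\big((X_1,\ldots,X_{i-1},x,X_{i+1},\ldots,X_N)\in K\mid X_1,\ldots,X_{i-1},U_{i+1},\ldots,U_N\big)
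\]
is log-concave. It is independent of $(X_i,U_i)$, and
\[
\zeta_i=E[h_i(X_i)-\mu(h_i)\mid X_1,\ldots,X_i].
\]
Jensen's inequality and \eqref{oned} give $E[\eta(X_i)^2\zeta_i^2]\le\varepsilon E\mathcal E(h_i)$.

Put $\Pi_i=P(X\in K\mid X_1,\ldots,X_i,U_{i+1},\ldots,U_N)$. Then $\Pi_i=h_i(X_i)$, and $\Pi_{i-1}$ is the integral of $h_i$ against the law of $X_i$ given $U_i$. So
\[
E\mathcal E(h_i)=E[\Pi_i\log\Pi_i]-E[\Pi_{i-1}\log\Pi_{i-1}].
\]
The sum over $i$ telescopes to $-E[\Pi_0\log\Pi_0]\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{rough}}]
For an integer $k\ge0$, let $\mathcal B_k$ be the set of functions $b_0+b_1$ with $b_0$ smooth, $b_1\in\M$ and $|b_1|\le k/20$. We prove the lemma for $b\in\mathcal B_k$ by induction on $k$. The case $k=0$ is Lemma \ref{smooth}.

Let $k\ge1$, $b=b_0+b_1\in\mathcal B_k$ and $\mu=\mu_b$. Fix $\varepsilon>0$, and take $\vartheta$ from Lemma \ref{sparse}.

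\emph{Step 1: a nearby law.} Let $\tilde b_1$ be a mollification of $b_1$. It is smooth, $|\tilde b_1|\le k/20$, and $\|\tilde b_1-b_1\|_*$ can be made arbitrarily small. Put
\[
\tilde b=(b_0+\tilde b_1/k)+(1-1/k)b_1\in\mathcal B_{k-1},\qquad\nu=\mu_{\tilde b}.
\]
The difference $d=\tilde b-b$ satisfies $|d|\le1/10$, and $\|d\|_*$ is arbitrarily small. For $r=d\nu/d\mu$ we have $r\circ q=e^d/Ee^{d(W)}$, where $q(W)$ has law $\mu$, and $E|d(W)|\le C\|d\|_*$. So we can arrange that $\eta=1-r$ satisfies
\[
|\eta|\le1/4,\qquad\|\eta\circ q\|_*\le\vartheta .
\]
By the induction hypothesis, $\omega_\nu(\delta)\to0$.

\emph{Step 2: analytic continuation.} Use the operators $\mathcal L$ and $R_z$ of the proof of Theorem \ref{T2}. For real $g_1,g_2$ we have $\langle g_1,\mathcal Lg_2\rangle_\mu=\operatorname{Cov}_\nu(g_1,g_2)$. Thus $\mathcal L$ is self-adjoint with spectrum in $[0,5/4]$. For $x$ in this interval, $1-zx$ is a convex combination of $1$ and $1-5z/4$. So $R_z$ and all its tensor powers are contractions when $|z-4/5|\le4/5$.

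Fix a convex $T$ and $\varphi\in\mathcal F_\delta$, and put $K=\{T\le0\}$. The polynomial
\[
\Xi(z)=\int\varphi(T)\,R_z^{\otimes N}1_K\,d\mu^N
\]
is bounded by $1$ on that disc. By \eqref{split} it is bounded by $\omega_\nu(\delta)$ on $[0,4/5]$. Theorem \ref{A2c} gives
\begin{equation}\label{cont}
|\Xi(1)|\le\omega_\nu(\delta)^{a_0}.
\end{equation}

\emph{Step 3: the value at $z=1$.} We have $R_1g=\eta g+(1-\eta)\nu(g)$. This operator need not be positive, but it fixes constants and preserves $\mu$-means. If $\mu(g)=0$, then $\nu(g)=-\mu(\eta g)$, and so $\|R_1g\|_2\le3\|\eta g\|_2$.

Write $1_K=P(T\le0)+\sum_i\zeta_i$, with $\zeta_i$ as in Lemma \ref{sparse}. The function $R_1^{\otimes N}\zeta_i$ depends only on the first $i$ coordinates and has mean zero in the $i$-th. These functions are therefore orthogonal. Use the last bound in coordinate $i$ and contractivity in the other coordinates to get
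\[
\big\|R_1^{\otimes N}1_K-P(T\le0)\big\|_2^2\le9\sum_iE[\eta(X_i)^2\zeta_i^2]\le9\varepsilon .
\]
With \eqref{cont}, this gives $\omega_\mu(\delta)\le\omega_\nu(\delta)^{a_0}+3\sqrt\varepsilon$. Let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}, (b)$\Rightarrow$(c)}]
Let the convex statistics $Z_n$ converge in distribution to $Z$, with continuous df $G$. By Theorem \ref{T2}, $G$ has a pdf $g$. By Lemmata \ref{normal} and \ref{rough}, the law $\mu$ of $X_1$ satisfies $\omega_\mu(\delta)\to0$.

Fix $l(G)<s<t<t'$. There is $\kappa>0$ with $P(Z_n\le s)\ge\kappa$ for large $n$. Divide $[t,t')$ into intervals of equal length $h$, and let a bar denote averaging over these intervals. Let $\psi$ be a Borel function with $|\psi|\le1$ which vanishes outside $[t,t')$. After the change of variable $x\mapsto(x-s)/(t-s)$, the function $(\psi-\bar\psi)/2$ belongs to $\mathcal F_{h/(t-s)}$. Hence
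\[
|E\psi(Z_n)-E\psi(Z)|\le\frac2\kappa\,\omega_\mu\Big(\frac h{t-s}\Big)+|E\bar\psi(Z_n)-E\bar\psi(Z)|+\int_t^{t'}|g-\bar g| .
\]
As $n\to\infty$, the middle term tends to $0$ uniformly in $\psi$. The other two terms tend to $0$ with $h$. Since $P(t\le Z<t')$ can be made arbitrarily close to $1$, convergence in total variation follows.
\end{proof}

We record a consequence of such convergence. If $Z_n$ and $Z$ have pdfs $g_n$ and $g$ with $\int|g_n-g|\to0$, then $E|g(Z_n)/g_n(Z_n)-1|\to0$. Therefore
\begin{equation}\label{logconv}
\log\frac{g_n}{g}(Z_n)\to0\ \text{in probability},\qquad\log g_n(Z_n)\to\log g(Z)\ \text{in distribution}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}, (c)$\Rightarrow$(a)$\Rightarrow$(b)}]
Put
\[
\ell_n(y)=\ell(y+\log n)-\ell(\log n),\qquad Q_n(y)=\int_0^ye^{\ell_n}.
\]
Then $Z_n=Q_n(Y_n)$ is a linear normalization of $M_n$. By doubling, $|\ell_n(y)|\le C(1+|y|)$. So every subsequence has a further subsequence along which $Q_n\to Q_\infty$ locally uniformly. Here $Q_\infty'=e^{\ell_\infty}$ with $|\ell_\infty(y)|\le C(1+|y|)$, and $e^{\ell_n}\to e^{\ell_\infty}$ in the weak-$*$ sense on bounded intervals. Along it, $Z_n$ converges in distribution to $Z=Q_\infty(Y)$, where $Y$ is Gumbel, and $Z$ has a pdf. By the convergence of types theorem, (a) for maxima is equivalent to $H(Z_n)\to H(Z)$ along all such subsequences.

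Assume (c). Then \eqref{logconv} holds. By \eqref{pn}, $\log g_n(Z_n)=\log p_n(Y_n)-\ell_n(Y_n)$ is bounded in $L^2$. Hence $H(Z_n)\to H(Z)$. The same argument applies to $\max(-X_i)$, which is also a convex statistic. This proves (a).

Assume (a), and suppose that $F$ is not regular. Then there are $\varepsilon>0$, $h_k\to0$ and $x_k$ with
\begin{equation}\label{bad}
\int_{x_k}^{x_k+1}|\ell(w+h_k)-\ell(w)|\,dw\ge\varepsilon .
\end{equation}
Necessarily $|x_k|\to\infty$. Passing to a subsequence, and changing the sign of the sample if needed, we may assume that $x_k\to+\infty$. Take $n=\lceil e^{x_k}\rceil$, and pass to a subsequence as above. Put $d_n=\ell_n-\ell_\infty$.

We have $H(Z_n)=H(p_n)+\int\ell_np_n$ and $H(Z)=H(\lambda)+\int\ell_\infty\lambda$. By \eqref{pn} and dominated convergence, (a) gives $\int d_n\lambda\to0$. Weak-$*$ convergence gives $\int_{-R}^R(e^{d_n}-1)\lambda\to0$ for every $R$. Thus
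\[
\limsup_n\int_{-R}^R(e^{d_n}-1-d_n)\lambda\le C\int_{|y|>R}(1+|y|)\lambda(y)\,dy .
\]
The integrand on the left is nonnegative, and the right side tends to $0$ as $R\to\infty$. So $d_n\to0$ in measure on $[-3,3]$, and hence in $L^1[-3,3]$. It follows that $\int_{-1}^2|\ell_n(y+h_k)-\ell_n(y)|\,dy\to0$, which contradicts \eqref{bad}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Let $Z$ have df $G$. By Theorem \ref{T1}, $g_n\to g$ in $L^1$, so \eqref{logconv} holds. We first show that \eqref{L} is equivalent to
\begin{equation}\label{U}
\lim_{y\to\infty}\limsup_{n\to\infty}E\big(\log g_n(Z_n)-y\big)^+=0 .
\end{equation}
Put $x_j=G_n^{\leftarrow}(2^{-j})$ for $j\ge1$, and $x_0=\infty$. The interval $B_j=[x_j,x_{j-1})$ has probability $2^{-j}$.

Assume \eqref{L}. Apply \eqref{holder} with $s=x_{j+1}$, $t=x_j$ and $S=B_j\cap\{g_n>e^y\}$. Since $|S|\le e^{-y}$, we get
\[
P\big(Z_n\in B_j,\ \log g_n(Z_n)>y\big)\le2^{-j}\min\{1,e^{-a(y-y_j)}\},
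\]
where $y_j=\log^+(1/\Delta_{n,j})+Cj$. Integration gives, for $y\ge0$,
\[
E\big(\log g_n(Z_n)-y\big)^+\le\frac1a\sum_{j<k}2^{-j}e^{-a(y-y_j)}+\sum_{j\ge k}2^{-j}\Big(y_j+\frac1a\Big).
\]
As $G$ is continuous, $\liminf_n\Delta_{n,j}>0$ for each $j$. Letting $n$, $y$ and $k$ tend to infinity, in that order, gives \eqref{U}.

Conversely, Jensen's inequality on $B_{j+1}$, which has length $\Delta_{n,j}$, gives
\begin{align*}
\sum_{j\ge k}2^{-j-1}\Big(\log^+\frac1{\Delta_{n,j}}-(j+1)\log2\Big)
&\le\int_{-\infty}^{x_k}g_n\log^+g_n\\
&\le y2^{-k}+E\big(\log g_n(Z_n)-y\big)^+ .
\end{align*}
So \eqref{U} implies \eqref{L}.

(a) Let $\rho$ be the Cauchy pdf. Then $-\log g_n=-\log\rho+\log(\rho/g_n)$ and $E[(\rho/g_n)(Z_n)]\le1$. So the negative parts of $\log g_n(Z_n)$ are uniformly integrable. By \eqref{logconv}, their means converge to the finite limit $E\log^-g(Z)$. Therefore $H(g)$ is finite and $H(g_n)\to H(g)$ exactly when
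\[
E\log^+g_n(Z_n)\to E\log^+g(Z)<\infty .
\]
In view of \eqref{logconv}, this is equivalent to \eqref{U}.

(b) Put $\xi_n=\log(g_n/g)(Z_n)$, so that $D(g_n\|g)=E\xi_n$. We have $E\xi_n^-\le\int|g_n-g|\to0$. Suppose that \eqref{U} holds. Then the bound $\xi_n^+\le\log^+g_n(Z_n)+\log^+(1/g(Z_n))$ and \eqref{logconv} give $E\xi_n^+\to0$. Conversely, if $D(g_n\|g)\to0$, then $E\xi_n^+\to0$. This gives \eqref{U}, because $(\log g_n(Z_n)-y)^+\le\xi_n^+$ for $y\ge\log\sup g$.
\end{proof}

\appendix
\section{Results used in this article}

Write $\overline F=1-F$. The von Mises conditions are the following three alternatives, as $x\uparrow r(F)$:
\[
\frac{xf(x)}{\overline F(x)}\to\alpha,\qquad\frac{(r(F)-x)f(x)}{\overline F(x)}\to\alpha,\qquad\frac{f(x)}{\overline F(x)^2}\int_x^{r(F)}\overline F\to1 .
\]
Here $\alpha>0$, with $r(F)=\infty$ in the first case and $r(F)<\infty$ in the second.

\begin{thm}[Resnick, 1987, Propositions 1.15, 1.17 and 2.5]\label{AvM}
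If $F$ has a pdf and satisfies a von Mises condition, then $F\in\D(G)$ for a max stable $G$, and the pdfs of the normalized maxima converge to $G'$ locally uniformly on $(l(G),r(G))$. If $F\in\D(G)$ and $f$ is nonincreasing, then a von Mises condition holds.
\end{thm}

\begin{thm}[Pr\'ekopa, 1973]\label{APr}
Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\end{thm}

\begin{thm}[see Bobkov, 1999, and Ledoux, 2001, Chapters 3 and 5]\label{APo}
A pdf on $\Real$ which is within constant factors of a log-concave pdf satisfies a Poincar\'e inequality. If $\Psi$ is a Lipschitz function of independent rvs satisfying Poincar\'e inequalities with a common constant, then $P(|\Psi-E\Psi|\ge R)\le Ce^{-cR}$. Here $c$ and $C$ depend only on that constant and on the Lipschitz constant. In particular, $P(\Psi=0)P(\Psi>R)\le Ce^{-cR/2}$.
\end{thm}

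\begin{thm}[Mossel, Oleszkiewicz and Sen, 2013, Corollary 1.11]\label{AMOS}
Let $0<\theta<1$ and $\mathcal Sg=\theta\mu(g)+(1-\theta)g$. For every $N$ and every bounded $g\ge0$ on $I^N$,
\[
\exp\int\log\mathcal S^{\otimes N}g\,d\mu^N\ge\Big(\int g^\theta\,d\mu^N\Big)^{1/\theta}.
\]
\end{thm}

The cited statement is for positive functions on finite spaces. To get the form above, apply it to conditional expectations of $g+\varepsilon$ on finite product partitions and pass to the limit.

\begin{thm}[two-constant theorem; see Ransford, 1995, Section 4.3]\label{A2c}
Let $\Xi$ be a polynomial with $|\Xi|\le1$ on the disc $|z-4/5|\le4/5$ and $|\Xi|\le\varepsilon\le1$ on the slit $[0,4/5]$. Then $|\Xi(1)|\le\varepsilon^{a_0}$, where $a_0>0$ is the harmonic measure of the slit, seen from the point $1$, in the slit disc.
\end{thm}

\end{document}
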